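\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{ex}[defn]{Example}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{rem}[defn]{Remark}

\title{Necessary and Sufficient Conditions for\\ Non-Euclidean Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean universal approximator is adapted to other input and output spaces by composing it with a feature map and a readout map. Kratsios and Bilokopytov gave sufficient conditions under which the result is still universal. We give necessary and sufficient conditions for tame readouts, meaning those definable in an o-minimal structure. These include all finite compositions of affine, ReLU, sigmoid, softmax and normalization layers. A tame readout, continuous or not, preserves universality on all input spaces exactly when it has a continuous family of approximate right inverses. For manifold outputs and inputs of dimension at most $d$, it does so exactly when such a family exists outside a set of codimension greater than $d$. When the readout is continuous and the latent and output dimensions agree, we characterize universality on each individual input manifold of dimension at least two, in terms of the readout's fibres. We also show that, for each tame readout, one fixed accuracy decides universality on every input space. As an application, semialgebraic readouts into manifolds or closed convex sets which preserve universality also preserve ReLU approximation rates, up to an additive polylogarithmic term.
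\end{abstract}

\section{Introduction}\label{s_intro}
Networks which predict probabilities, covariance matrices or rotations end with a fixed map from a Euclidean latent space into the set of admissible outputs. Similarly, they begin with a map that gives coordinates to the data. If $\F$ is dense in $C(\R^m,\R^n)$, a feature map $\phi:\X\to\R^m$ and a readout map $\rho:\R^n\to\Y$ produce the class
\[
\F_{\rho,\phi}\triangleq\{\rho\circ f\circ\phi:\ f\in\F\}.
\]
Kratsios and Bilokopytov \cite[Theorem 3.3]{KB} proved that this class is dense in $C(\X,\Y)$ under three hypotheses. The map $\phi$ is a continuous injection. The image of $\rho$ is dense and has collared boundary. Finally, $\rho$ is continuous with a continuous right inverse on its image, or else it covers its image and $\X$ is simply connected. They showed that injectivity is necessary, but obtained no converse for the readout. This leaves the question: \emph{exactly which readout maps preserve universality?}

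We answer it for tame readouts, at three levels of information about the input space. For continuous $\rho$, call a continuous map $s(y,\eps)$ an \emph{asymptotic section} if $\rho(s(y,\eps))$ is within $\eps$ of $y$ for every $\eps\in(0,1]$.
\begin{enumerate}
\item Universality is preserved on \emph{all input spaces} if and only if $\rho$ has an asymptotic section over $\Y$ (Theorem~\ref{t_general}).
\item For a manifold $\Y$, it is preserved on \emph{all input spaces of dimension at most $d$} if and only if $\rho$ has an asymptotic section outside a closed tame set of codimension greater than $d$ (Theorem~\ref{t_geometric}).
\item Suppose that $\rho$ is continuous and $n=\dim\Y$. Then universality is preserved on \emph{one given manifold} $\X$ of dimension $d\ge2$ if and only if two conditions hold. All maps $\X\to\Y$ are trivial on fundamental groups. Outside a closed tame set of codimension greater than $d$, a branch of $\rho$ is a proper surjection with contractible fibres followed by the universal covering (Theorem~\ref{t_square}).
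\end{enumerate}
The work lies in the necessity statements. Universality supplies an unrelated approximant for each target, compact set and accuracy, and a single global object has to be extracted from them. This cannot be done for arbitrary continuous readouts (Remark~\ref{r_wild}).

Later work has extended \cite{KB} in other directions. Kratsios and Papon \cite{KP} prove quantitative versions and identify homotopy obstructions. In \cite{KLLHD} those obstructions are avoided by making the output a probability measure. Ismailov \cite{Ism} treats more general feature maps with Euclidean outputs. Elamvazhuthi et al.\ \cite{Ela} prove uniform guarantees for projections onto sets of positive reach, and $L^2$ guarantees for exponential maps. We know of no earlier condition which is both necessary and sufficient for a general class of readouts.

\subsection*{Implication: Readouts Need Neither a Right Inverse Nor Continuity}
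The choice of a readout for rotations is discussed in \cite{Bre,Fal,Zhou}, and the last two ask for a continuous right inverse. In \cite[Remark 3.5]{KB} it is suggested that only pathological readouts escape the hypotheses of that paper. Soft-thresholding escapes them and satisfies ours. Our first two characterizations also cover discontinuous layers, such as normalization and Gram--Schmidt orthogonalization.

\subsection*{Implication: Exact Thresholds for the Input Dimension}
Some readouts work for low-dimensional inputs only. Our criteria locate the dimension at which they fail. The failure is never marginal: the error is bounded below by a constant which depends only on the readout and its output space (Theorem~\ref{t_test}).

\subsection*{Implication: Universality Implies Euclidean Rates}
The estimates of \cite{Ela,KP} use specific information about the readout. For semialgebraic readouts we derive rates from the qualitative property alone. A ReLU network of size $O(\log^3(1/\eps))$ converts any unconstrained $\eps$-approximation into a $3\eps$-approximation that passes through the readout.

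\subsection*{Implication: Random Readouts Are Stable}
For a fixed continuous tame readout architecture, the weights which preserve universality form a tame set. Thus, for almost all weights, small perturbations do not change the answer.

\medskip
Section~\ref{s_back} fixes terminology and lists the standard facts we use. Section~\ref{s_main} states the results and their applications, and Section~\ref{s_concl} concludes. All proofs are in the appendix.

\section{Background}\label{s_back}
\subsection{General Topology}
A continuous map is \emph{proper} if preimages of compact sets are compact. A closed set $A\subseteq\Y$ is \emph{collared} if it has an open neighbourhood homeomorphic to $A\times[0,1)$, with $A$ corresponding to $A\times\{0\}$.

A compact metrizable space has (covering) \emph{dimension at most $d$} if every finite open cover has a subordinate partition of unity with at most $d+1$ functions non-zero at each point. An \emph{input space} is a topological space which admits a continuous injection into some $\R^m$. We say that it has dimension at most $d$ if all its compact subsets do. Manifolds are non-empty, Hausdorff and second countable, so a $d$-manifold is an input space of dimension at most $d$.

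\subsection{Topology of Function Spaces}
A family of functions $\X\to\Y$ is \emph{universal} if, for every $g\in C(\X,\Y)$, all compact $K_1,\dots,K_r\subseteq\X$ and all open $O_i\supseteq g(K_i)$, it has a member which maps each $K_i$ into $O_i$. For families of continuous functions this is density in the compact-open topology. For metric $\Y$ it says that every continuous target can be approximated uniformly on compacts, whether or not the approximants are continuous.

A function $\rho:\R^n\to\Y$ \emph{preserves universality on} an input space $\X$ if $\F_{\rho,\phi}$ is universal for every continuous injection $\phi:\X\to\R^m$ and every dense $\F\subseteq C(\R^m,\R^n)$. For continuous $\rho$ it is enough to test one pair $(\phi,\F)$, by Lemma~\ref{l_lift}.

\subsection{Tame Sets and Manifolds}
Fix an o-minimal expansion of the real field. A set or a function is \emph{tame} if it is definable in it, with parameters. Semialgebraic sets are the basic example. By \cite{Wil} the exponential function may be added, and then the usual feed-forward layers are tame; see \cite{KCSKB}. We use the following facts from \cite[Chapters 3, 4, 7, 8, 9]{vdD}, with the convention $\dim\emptyset=-\infty$.
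\begin{enumerate}
\item[(T1)] \emph{Triangulation.} A tame set is tamely homeomorphic to a union of open simplices of a finite complex. Finitely many given tame subsets can be made unions of open simplices.
\item[(T2)] \emph{Hardt triviality.} If $\pi:E\to B$ is continuous and tame, then $B$ has a finite partition into tame sets $B_j$ with tame homeomorphisms $\pi^{-1}(B_j)\cong B_j\times F_j$ over $B_j$. These can be chosen to carry each of finitely many given tame subsets of $E$ to a set of the form $B_j\times F_j'$.
\item[(T3)] \emph{Extension.} A continuous tame map into $\R^n$, defined on a relatively closed tame subset of a tame set, has a continuous tame extension to that set.
\item[(T4)] \emph{Cells and dimension.} A tame set is a finite union of connected tame $C^1$ submanifolds, called cells. Some coordinate projection maps a given $i$-dimensional cell diffeomorphically onto an open subset of $\R^i$. Dimension is invariant under tame bijections and additive on products. Moreover, $\dim(\overline A\setminus A)<\dim A$ for $A\ne\emptyset$.
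\end{enumerate}
An \emph{output manifold} is a connected tame set $\Y\subseteq\R^k$ which is a topological manifold of positive dimension, possibly with boundary, and whose interior is a smooth submanifold of $\R^k$. We always write $M$ for this interior. It is tame by (T1), and the boundary of $\Y$ is collared by \cite{Brown}.

\section{Main Results}\label{s_main}
Let $\Y$ be a metric space and let $\rho:\R^n\to\Y$ be any function. Put
\[
e(y,z)\triangleq\inf_{\delta>0}\ \sup_{\|z'-z\|<\delta}\dist(\rho(z'),y).
\]
This equals $\dist(\rho(z),y)$ when $\rho$ is continuous at $z$. The function $e$ is upper semicontinuous.

\begin{defn}[Lifts and Asymptotic Sections]
An \emph{$\eps$-lift} of a continuous map $g:K\to\Y$ is a continuous $u:K\to\R^n$ with $e(g(x),u(x))<\eps$ for all $x$. An \emph{asymptotic section} over $A\subseteq\Y$ is a continuous $s:A\times(0,1]\to\R^n$ with $e(y,s(y,\eps))<\eps$ for all $(y,\eps)$.
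\end{defn}

\begin{ass}[Feature Map Regularity]\label{a_feature}
$\phi$ is a continuous injection.
\end{ass}
\begin{ass}[Readout Map Regularity]\label{a_readout}
$\rho$ has an asymptotic section over $\Y$.
\end{ass}

\begin{thrm}[General Version]\label{t_general}
Under Assumptions~\ref{a_feature} and~\ref{a_readout}, $\F_{\rho,\phi}$ is universal for every dense $\F$. If $\Y\subseteq\R^k$ and $\rho$ are tame, then the following are equivalent:
\begin{enumerate}[(i)]
\item $\rho$ preserves universality on every input space;
\item $\rho$ preserves universality on the input space $\X=\Y$;
\item Assumption~\ref{a_readout} holds.
\end{enumerate}
The asymptotic section can then be chosen tame. If $\Y$ is contractible, one may take $\X=\R^k$ in (ii).
\end{thrm}

The section hypothesis of \cite[Theorem 3.3]{KB} is a special case of Assumption~\ref{a_readout}.

\begin{prop}\label{p_compare}
Let $\rho$ be continuous, with a continuous right inverse on its image. If the image is dense and has collared boundary, then Assumption~\ref{a_readout} holds.
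\end{prop}

The covering hypothesis and non-metrizable outputs are treated in Remark~\ref{r_cover}. The converse for coverings is part of Theorem~\ref{t_square}.

\begin{rem}[Tameness Is Needed]\label{r_wild}
The readout $\rho(z)=z\sin z$ has a continuous right inverse over every compact interval, so it preserves universality on all input spaces. It has no asymptotic section. Indeed, $s([0,\infty)\times\{1\})$ would be an unbounded interval on which $\rho>-1$.
\end{rem}

For tame readouts the problem reduces to a finite complex. Consider
\begin{equation}\label{e_BE}
B\triangleq\Y\times(0,1],\qquad E\triangleq\{(y,\eps,z)\in B\times\R^n:\ e(y,z)<\eps\}.
\end{equation}
Triangulate $B$ so that $E\to B$ is tamely trivial over every open simplex, and subdivide barycentrically. The closed simplices with all vertices in $B$ form a finite complex $T\subseteq B$, which we call a \emph{test complex}. Let $T^{(d)}$ be its $d$-skeleton, let $C_0\subseteq\Y$ be its projection, and let $\eps_0>0$ be the minimum of the coordinate $\eps$ on $T$.

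\begin{thrm}[One Accuracy Decides]\label{t_test}
Let $\Y$ and $\rho$ be tame, and let $T$ be any test complex.
\begin{enumerate}[(i)]
\item $\rho$ preserves universality on an input space $\X$ if and only if every continuous $g:\X\to C_0$ has an $\eps_0$-lift on each compact subset of $\X$.
\item $\rho$ preserves universality on all input spaces of dimension at most $d$ if and only if some polynomial map $u$ satisfies $e(y,u(y,\eps))<\eps$ on $T^{(d)}$.
\end{enumerate}
\end{thrm}

When $\Y$ is a manifold, the second condition has a geometric form.

\begin{ass}[Readout Map Regularity: Geometric Version]\label{a_geometric}
There is a closed tame $\Delta\subseteq\Y$ with $\dim\Delta<\dim\Y-d$ such that $\rho$ has an asymptotic section over $\Y\setminus\Delta$.
\end{ass}

\begin{thrm}[Geometric Version]\label{t_geometric}
Let $\Y$ be an output manifold, let $\rho$ be tame, and let $d\ge0$. Then $\rho$ preserves universality on all input spaces of dimension at most $d$ if and only if Assumption~\ref{a_geometric} holds.
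\end{thrm}

The sufficient condition in \cite[Theorem 3.10]{KB} allows an exceptional set of codimension greater than the latent dimension $n$. A tame readout with dense image has $n\ge\dim\Y$, so that set is then empty. Theorem~\ref{t_geometric} shows that the input dimension is the relevant quantity.

We next fix the input space. Call a readout \emph{square} if $n=\dim\Y$. Coverings, charts, componentwise activations and the Cholesky parametrization are of this kind. Let $p:\widetilde\Y\to\Y$ be the universal covering. A continuous $\rho$ factors as $p\circ\tilde\rho$, since $\R^n$ is simply connected.

\begin{ass}[Readout Map Regularity: Square Version]\label{a_square}
There are a tame set $\Delta$, closed in $M$ and with $\dim\Delta<n-d$, and an open set $\Omega\subseteq\R^n$, such that $\tilde\rho$ restricts to a proper surjection $\Omega\to p^{-1}(M\setminus\Delta)$ with contractible fibres.
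\end{ass}

\begin{thrm}[Square Version]\label{t_square}
Let $\X$ be a manifold of dimension $d\ge2$ and let $\Y$ be an output manifold of dimension $n$. Let $\phi$ be continuous, let $\rho:\R^n\to\Y$ be continuous and tame, and let $\F$ be dense in $C(\R^m,\R^n)$. Then $\F_{\rho,\phi}$ is dense in $C(\X,\Y)$ if and only if all of the following hold:
\begin{enumerate}[(i)]
\item $\phi$ is injective;
\item every continuous map $\X\to\Y$ sends all loops to null-homotopic loops;
\item Assumption~\ref{a_square} holds.
\end{enumerate}
\end{thrm}

By properness, $\Omega$ must be a component of $\rho^{-1}(M\setminus\Delta)$. In particular, for $d\ge\max\{n,2\}$, a continuous tame map $\R^n\to\R^n$ preserves universality on $\R^d$ exactly when it is a proper surjection with contractible fibres.

\begin{rem}[Sharpness of Theorem~\ref{t_square}]
For simply connected $\Y$, the answer depends on $\X$ only through $d$. This fails for $d=1$: the map $z\mapsto z^2$ of $\mathbb C$ preserves universality on $\R$ but not on $S^1$. It also fails for non-square readouts: the Hopf map $(a,b)\mapsto(2a\bar b,|a|^2-|b|^2)$ from $\mathbb C^2$ to $\R^3$ preserves universality on $\R^2$ but not on $S^2$. In both cases a map from a $d$-cube can be moved off the origin, where $\rho$ is a fibre bundle, and then lifted. The inclusion of the unit sphere has no $1$-lift, because it has degree one.
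\end{rem}

\subsection{Readouts and Their Thresholds}
\begin{ex}[Soft-Thresholding]
Let $c$ clip each coordinate to $[-1,1]$, and let $\rho(z)=z-c(z)$ on $\R^n$. This is not a covering, and any right inverse jumps at $0$. However, $s(y,\eps)=y+c(ny/\eps)$ is an asymptotic section, so $\rho$ preserves universality on all input spaces.
\end{ex}

\begin{ex}[Normalization]
The map $z\mapsto z/\|z\|$ into $S^{n-1}$, defined arbitrarily at $0$, has the asymptotic section $s(y,\eps)=y$.
\end{ex}

\begin{ex}[A Surjection with Threshold $n$]
Let $n\ge2$ and $\rho(z)=(\|z\|^2-1)z$. It maps $\{\|z\|>1\}$ homeomorphically onto $\R^n\setminus\{0\}$, so it preserves universality in dimensions $d<n$. Its fibre over $0$ is disconnected, so it fails on every manifold of dimension $d\ge n$.
\end{ex}

\begin{ex}[Rotations]
The modified Rodrigues parametrization is inverse stereographic projection $\R^3\to S^3$ followed by the covering $S^3\to SO(3)$. Assumption~\ref{a_square} holds for $d=2$ with $\Delta$ a point, and fails for $d\ge3$. This readout therefore preserves universality on $\R^2$ and on $S^2$, but on no manifold of dimension at least $3$.
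\end{ex}

\begin{ex}[Predicting Roots]
Let $r\ge2$ and let $\rho:\mathbb C^r\to\mathbb C^r$ send the roots of a monic polynomial to its coefficients. Since $\rho$ is finite-to-one, removing the preimage of a tame set of codimension at least $3$ leaves a connected set. The generic fibre has $r!$ points. Hence this polynomial surjection fails on every manifold of dimension at least $2$.
\end{ex}

\subsection{Universal Readouts Preserve Approximation Rates}
The \emph{size} of a ReLU network is its number of neurons and non-zero weights. Connections may skip layers, and the magnitudes of the weights are unrestricted.

\begin{cor}[Quantitative Version]\label{c_rates}
Let $\Y\subseteq\R^k$ be semialgebraic, and either closed and convex or a smooth submanifold without boundary. Let $\rho$ be semialgebraic and preserve universality on every input space. Fix a compact $C\subseteq\Y$. For all small $\eps>0$ there is a ReLU network $S_\eps:\R^k\to\R^n$ of size $O(\log^3(1/\eps))$ such that
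\[
\|\rho(S_\eps(w))-y\|<3\eps\qquad\text{whenever } y\in C\text{ and }\|w-y\|\le\eps.
\]
\end{cor}

Thus, if $f\circ\phi$ is within $\eps$ of a $C$-valued target, then $\rho\circ S_\eps\circ f\circ\phi$ is within $3\eps$ of it. For example, the size bound $O(\eps^{-m/\beta}\log(1/\eps))$ of \cite{Yar}, for $C^\beta$ targets on $[0,1]^m$ with $\beta$ a positive integer, remains valid through every such readout.

\subsection{Readouts with Random Weights}
\begin{cor}\label{c_weights}
Let $\Y$ be tame and let $(\theta,z)\mapsto\rho_\theta(z)$ be a continuous tame map $\R^l\times\R^n\to\Y$. The set of $\theta$ for which $\rho_\theta$ preserves universality on every input space is tame. In particular, its boundary has Lebesgue measure zero.
\end{cor}

\section{Conclusion}\label{s_concl}
For tame readouts, Theorems~\ref{t_general} and~\ref{t_geometric} replace the section hypotheses of \cite{KB} by necessary and sufficient conditions, and they do not require continuity. Theorem~\ref{t_square} settles the continuous square case for each input manifold of dimension at least two. There, coverings are forced, up to contractible fibres and a set of high codimension.

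Our structural converses assume tameness. For a non-square readout on a single input space we have, in general, only the criterion of Theorem~\ref{t_test}(i). We do not know a description by fibres in that case.

\section*{Broader Impact}
The results are theoretical. They identify output layers whose worst-case error cannot be removed by a larger network or more data, which may be useful when choosing a parametrization. They make no claim about training or generalization.

\appendix
\section{Assumptions}
Assumption~\ref{a_readout} asks for an asymptotic section over $\Y$, and Assumption~\ref{a_geometric} asks for one outside a closed tame set of codimension greater than $d$. Assumption~\ref{a_square} asks that, outside such a set, a branch of $\tilde\rho$ be a proper surjection with contractible fibres. Continuity of $\rho$ is used only where it is stated. An $\eps$-lift of a subset of $\Y$ means an $\eps$-lift of its inclusion. The distance to the empty set is $+\infty$.

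\section{Proofs}
\subsection{Lifting Lemmas}
\begin{lem}\label{l_lift}
Let $\Y$ be a topological space, $\rho$ any function, and $\phi$ a continuous injection. The following are equivalent:
\begin{enumerate}[(i)]
\item $\F_{\rho,\phi}$ is universal for every dense $\F$;
\item for all $g\in C(\X,\Y)$, compact $K_1,\dots,K_r$ and open $O_i\supseteq g(K_i)$, there is a continuous $u:\bigcup_iK_i\to\R^n$ with $u(K_i)\subseteq\operatorname{int}\rho^{-1}(O_i)$ for all $i$.
\end{enumerate}
If $\rho$ is continuous, universality for one $\F$ implies (ii). If $\Y$ is metric, then (ii) holds if and only if every $g\in C(\X,\Y)$ has an $\eps$-lift on every compact set, for every $\eps>0$.
\end{lem}
\begin{proof}
Assume (ii). The map $\phi$ embeds the compact set $\bigcup_iK_i$, so $u\circ\phi^{-1}$ extends to $\R^m$ by Tietze's theorem. The conditions $f(\phi(K_i))\subseteq\operatorname{int}\rho^{-1}(O_i)$ therefore define a non-empty open subset of $C(\R^m,\R^n)$. It meets every dense $\F$.

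Assume (i), and let $S$ be the set of all continuous $f$ with $\rho(f(\phi(K_i)))\subseteq O_i$ for all $i$. The complement of $S$ cannot be dense, so $S$ has an interior point $f$. Then $f+c\in S$ for all small constant vectors $c$, and $u=f\circ\phi$ satisfies (ii). If $\rho$ is continuous, any $f\in S$ will do.

Now let $\Y$ be metric. An $\eps$-lift with $\eps<\min_i\dist(g(K_i),\Y\setminus O_i)$ satisfies (ii). Conversely, given a compact $K$, cover $g(K)$ by finitely many closed balls of radius $\eps/4$. Apply (ii) to their preimages in $K$ and to the concentric open balls of radius $\eps/2$. The resulting $u$ is an $\eps$-lift.
\end{proof}

We use Lemma~\ref{l_lift} without further comment. The next lemma is the collar argument of \cite{KB}.

\begin{lem}\label{l_collar}
Let $A\subseteq\Y$ be closed and collared, let $K$ be normal, and let $g\in C(K,\Y)$. There is a homotopy $(g_t)_{t\in[0,1/2]}$ with $g_0=g$ and $g_t(K)\cap A=\emptyset$ for $t>0$.
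\end{lem}
\begin{proof}
Choose a continuous $\chi:K\to[0,1]$ which equals $1$ on $g^{-1}(A)$ and has closed support in the preimage of the collar. Where $g(x)=(a,r)$ lies in the collar, put $g_t(x)=(a,\max\{r,t\chi(x)\})$. Elsewhere put $g_t=g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p_compare}]
The image of $\rho$ is dense, so the complement of its boundary $A$ is contained in the image. Apply Lemma~\ref{l_collar} to the identity of $\Y$. The set $Z=\{(y,\eps,t):\dist(g_t(y),y)\ge\eps\}$ is closed and misses $\{t=0\}$. Using the sum metric, put
\[
t(y,\eps)=\tfrac12\min\{1,\dist((y,\eps,0),Z)\}>0.
\]
Applying the right inverse to $g_{t(y,\eps)}(y)$ gives an asymptotic section.
\end{proof}

\begin{rem}\label{r_cover}
Lemmas~\ref{l_lift} and~\ref{l_collar} also give the other cases of \cite[Theorem 3.3]{KB}. For any $\Y$, one has $g_t(K_i)\subseteq O_i$ for small $t>0$, and a right inverse lifts $g_t$ exactly on $\bigcup_iK_i$. In the covering case, apply Lemma~\ref{l_collar} on all of $\X$ and lift $g_t$ through the covering. Here we take the simply connected space $\X$ to be normal and, as the lifting theorem requires, locally path-connected.
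\end{rem}

\begin{lem}[General Position]\label{l_gp}
Let $\Y$ be an output manifold and let $\Delta\subseteq\Y$ be tame with $\dim\Delta<\dim\Y-d$. Let $K$ be a compact metrizable space of dimension at most $d$. Every $g\in C(K,\Y)$ can be moved into $M\setminus\Delta$ by an arbitrarily small homotopy.
\end{lem}
\begin{proof}
By Lemma~\ref{l_collar} we may assume $g(K)\subseteq M$. Let $\nu$ be the smooth submersive retraction of a tubular neighbourhood onto $M$. Take a partition of unity $(\psi_i)$, subordinate to a fine cover of $K$, with at most $d+1$ functions non-zero at each point. With $x_i$ in the $i$th set of the cover, $g_1=\sum_i\psi_i\,g(x_i)$ is uniformly close to $g$. Its image lies in a finite union $Q$ of affine subspaces of dimension at most $d$.

By (T4), $\nu^{-1}(\Delta)$ is a finite union of $C^1$ manifolds of dimension less than $k-d$. The difference set $\nu^{-1}(\Delta)-Q$ is therefore Lebesgue null in $\R^k$. Choose a small vector $c$ outside it, and use the homotopy $\nu((1-t)g+t(g_1+c))$.
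\end{proof}

\subsection{Proof of the General and Geometric Versions}
In the next two lemmas, $B$ is any tame set and $E$ is any open tame subset of $B\times\R^n$. A \emph{selection} over $A\subseteq B$ is a continuous map $A\to\R^n$ with graph in $E$.

By (T1) and (T2), identify $B$ with a union of open simplices of a finite complex, over each of which $E$ is tamely trivial. Subdivide barycentrically. Let $V$ be the set of vertices lying in $B$, and let $T$ be the subcomplex of simplices with all vertices in $V$. An open simplex of the subdivision lies in the same original open simplex as one of its vertices. Hence $T\subseteq B$, and each open simplex of $B$ has a vertex in $V$.

Write $b_v$ for the barycentric coordinates of $b\in B$, and put $\supp b=\{v:b_v>0\}$. The formula
\[
R(b)=\frac{\sum_{v\in V}b_v\,v}{\sum_{v\in V}b_v}
\]
defines a continuous tame map $R:B\to T$ with $\supp R(b)\subseteq\supp b$.

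The next lemma transports points of $E$ from a face into the simplices that contain it. Its proof combines Borsuk's homotopy extension argument with an induction over strata, in the manner of the theory of stratified fibrations \cite{Hug}. Related selection theorems assume convex fibres \cite{AT} or start from a global section \cite{Rou}.

\begin{lem}[Transport]\label{l_transport}
Let $P=\{(b,b',z):\ b\in B,\ (b',z)\in E,\ \supp b'\subseteq\supp b\}$. There is a continuous tame $\Theta:P\to\R^n$ with
\[
(b,\Theta(b,b',z))\in E\qquad\text{and}\qquad\Theta(b,b,z)=z.
\]
\end{lem}
\begin{proof}
List the open simplices $\sigma_1,\dots,\sigma_J$ of $B$ in order of non-decreasing dimension. The set $P_j$ of points $q=(b,b',z)\in P$ with $b\in\sigma_1\cup\dots\cup\sigma_j$ is closed in $P$. Put $H(q,t)=(1-t)b'+tb$. For $t>0$ this point lies in the same open simplex as $b$.

Starting from $P_0=\emptyset$, we construct continuous tame maps $L_j:P_j\times[0,1]\to\R^n$ such that $(H,L_j)$ takes values in $E$, and $L_j(q,t)=z$ whenever $t=0$ or $b=b'$. Then $\Theta=L_J(\cdot,1)$ proves the lemma.

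Suppose that $L_{j-1}$ is given. By (T3), it extends to a continuous tame $L:P_j\times[0,1]\to\R^n$ which equals $z$ whenever $t=0$ or $b=b'$. Let
\[
Z=\{(q,t):\ (H(q,t),L(q,t))\notin E\}.
\]
If $Z$ is empty, take $L_j=L$. Otherwise $Z$ is closed in $P_j\times[0,1]$ and misses $P_j\times\{0\}$. Its projection $Z'$ is closed in $P_j$ and misses $P_{j-1}$. Define continuous tame functions on $P_j$ by
\[
\chi(q)=\min\Big\{1,\frac{2\dist(q,Z')}{\dist(q,Z')+\dist(q,P_{j-1})}\Big\},\qquad
\lambda(q)=\max\Big\{\chi(q),\tfrac12\min\{1,\dist((q,0),Z)\}\Big\},
\]
where $\chi=0$ if $P_{j-1}$ is empty. Then $0<\lambda\le1$, and $\lambda=1$ near $P_{j-1}$. Moreover, $(q,t)\notin Z$ for $t\le\lambda(q)$: either $\chi(q)>0$ and so $q\notin Z'$, or $t<\dist((q,0),Z)$.

For $a,a'\in\sigma_j$, let $\tau_{a,a'}$ be the map from the fibre of $E$ over $a'$ to the fibre over $a$ given by the trivialization. It is jointly continuous and tame, and $\tau_{a,a}$ is the identity. Set
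\[
L_j(q,t)=\begin{cases}L(q,t),&t\le\lambda(q),\\[2pt]
\tau_{H(q,t),\,H(q,\lambda(q))}\big(L(q,\lambda(q))\big),&t>\lambda(q).\end{cases}
\]
In the second case $q\notin P_{j-1}$, so both subscripts lie in $\sigma_j$. Over the open set $P_j\setminus P_{j-1}$ the two formulas agree at $t=\lambda(q)$. Near $P_{j-1}$ only the first is used. Thus $L_j$ is continuous, and it has the other required properties by construction.
\end{proof}

\begin{lem}\label{l_core}
If $E$ has a selection over the compact set $T$, then it has a tame selection over $B$.
\end{lem}
\begin{proof}
Since $E$ is open, the Weierstrass theorem gives a polynomial selection $u$ over $T$. Take $b\mapsto\Theta(b,R(b),u(R(b)))$.
\end{proof}

We now take $B$ and $E$ as in \eqref{e_BE}. The set $E$ is open because $e$ is upper semicontinuous. Its selections over $B$ are precisely the asymptotic sections.

\begin{proof}[Proof of Theorem~\ref{t_general} (General Version)]
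If $s$ is an asymptotic section, then $x\mapsto s(g(x),\eps)$ is an $\eps$-lift of $g$. This proves the first assertion and (iii)$\Rightarrow$(i). Clearly (i) implies (ii).

Under (ii), the set $C_0$ has an $\eps_0$-lift $u$. Then $(y,\eps)\mapsto u(y)$ is a selection over $T$, and Lemma~\ref{l_core} gives a tame asymptotic section.

Finally, suppose that $\Y$ is contractible. The compact polyhedron $C_0$ is a retract of a neighbourhood in $\R^k$. Follow the retraction by the contraction of $\Y$, run for a time which is $0$ on $C_0$ and $1$ outside a smaller compact neighbourhood. This extends the inclusion of $C_0$ to a map $\R^k\to\Y$. Universality on $\R^k$ therefore also provides $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_test} (One Accuracy Decides)]
Necessity in (i) is clear. For necessity in (ii), take $\X=T^{(d)}$ and an $\eps_0$-lift of its projection to $\Y$, and approximate that lift by a polynomial.

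For sufficiency, fix $g\in C(\X,\Y)$, a compact $K\subseteq\X$ and $\eps\in(0,1]$. Put $G(x)=(g(x),\eps)\in B$.

(i) Write $R\circ G=(g',\eps')$. Then $g'$ takes values in $C_0$ and $\eps'\ge\eps_0$. If $u$ is an $\eps_0$-lift of $g'$ on $K$, then $\Theta(G,R\circ G,u)$ is an $\eps$-lift of $g$ on $K$.

(ii) The open sets $\{x\in K:G(x)_v>0\}$, for $v\in V$, cover $K$. Choose a subordinate partition of unity $(\psi_v)$ with at most $d+1$ functions non-zero at each point. Then $G'=\sum_v\psi_v\,v$ maps $K$ into $T^{(d)}$, and $\supp G'(x)\subseteq\supp G(x)$. Hence $\Theta(G,G',u\circ G')$ is an $\eps$-lift of $g$ on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_geometric} (Geometric Version)]
Let $s$ be an asymptotic section over $\Y\setminus\Delta$, and let $g:K\to\Y$ be continuous, with $K$ compact of dimension at most $d$. Lemma~\ref{l_gp} gives $g':K\to\Y\setminus\Delta$ within $\eps/2$ of $g$. Then $s(g',\eps/2)$ is an $\eps$-lift of $g$.

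Conversely, let $u$ be the selection over $T^{(d)}$ from Theorem~\ref{t_test}(ii). Let $\mu(b)$ be the $(d+2)$th largest of the numbers $b_v$, $v\in V$, counted with multiplicity. Put $\mu=0$ if $|V|<d+2$. The set
\[
\Gamma=\{b\in B:\ \mu(b)=\max_{v\in V}b_v\}
\]
is tame and closed in $B$. At each of its points, $d+2$ positive barycentric coordinates coincide. It therefore has codimension at least $d+1$ in every open simplex, so $\dim\Gamma\le\dim\Y-d$.

For $b\notin\Gamma$, between $1$ and $d+1$ of the numbers $\max\{b_v-\mu(b),0\}$, $v\in V$, are positive. Dividing them by their sum gives the barycentric coordinates of a point $R_d(b)\in T^{(d)}$. It depends continuously on $b$, and $\supp R_d(b)\subseteq\supp b$. Thus
\[
s_0(b)=\Theta\big(b,R_d(b),u(R_d(b))\big)
\]
is a selection over $B\setminus\Gamma$.

Return to the coordinates $(y,\eps)$, and let $\Delta=\{y\in\Y:(y,0)\in\overline\Gamma\}$, with the closure taken in $\R^{k+1}$. This set is tame and closed in $\Y$. Since $\Delta\times\{0\}\subseteq\overline\Gamma\setminus\Gamma$, (T4) gives $\dim\Delta<\dim\Y-d$. Finally,
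\[
s(y,\eps)=s_0\big(y,\min\{\eps,\tfrac12\dist((y,0),\Gamma)\}\big)
\]
is an asymptotic section over $\Y\setminus\Delta$.
\end{proof}

\subsection{Proof of the Square Version}
Here $\Y$ is an output manifold of dimension $n$, and $\rho$ is continuous and tame. By (T2) and (T4), every non-empty open subset of $M$ contains an open ball over which $\rho$ is a trivial covering with finitely many components, possibly none. We call such a ball \emph{regular}.

A \emph{sheet} over a connected open set $U\subseteq M$ is a component $W$ of $\rho^{-1}(U)$ for which $\rho:W\to U$ is a proper surjection with contractible fibres. If $U'\subseteq U$ is open and connected, then $W\cap\rho^{-1}(U')$ is connected, because it maps onto $U'$ by a closed map with connected fibres.

The last step of the next proof adapts the degree argument used by Ferry for $\eps$-maps of manifolds \cite{Fer}.

\begin{lem}[Rigidity]\label{l_sheet}
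Let $U\subseteq M$ be tame, open, connected and orientable, and let $W$ be a component of $\rho^{-1}(U)$. Suppose that every compact subset of $U$ has $\eps$-lifts with values in $W$, for all $\eps>0$. Then $W$ is a sheet.
\end{lem}
\begin{proof}
\emph{Step 1: proper approximate inverses.} Apply Lemma~\ref{l_core} to the open tame subset $\{(y,\eps,z):z\in W,\ \|\rho(z)-y\|<\eps\}$ of $U\times(0,1]\times\R^n$. This gives an asymptotic section $s$ over $U$ with values in $W$. Since $U$ is locally compact, $\overline U\setminus U$ is closed in $\R^k$. Put
\[
a(y)=\min\{1,\tfrac12\dist(y,\overline U\setminus U)\},\qquad s_\eps(y)=s(y,\eps a(y)).
\]
The maps $\rho\circ s_\eps:U\to U$, with the identity at $\eps=0$, form a homotopy which moves $y$ by at most $a(y)$. This homotopy is therefore proper. Hence $s_\eps:U\to W$ is proper, and $\rho\circ s_\eps$ has degree $1$.

\emph{Step 2: $s_\eps$ has degree $\pm1$ for small $\eps$.} Take a regular ball $U_1\subseteq U$, an open ball $U_2$ with compact closure in $U_1$, and $y_1\in U_2$. For small $\eps$, we have $\rho(s_\eps(U_2))\subseteq U_1$ and $(\rho\circ s_\eps)^{-1}(y_1)\subseteq U_2$. So $s_\eps(U_2)$ lies in one component of $\rho^{-1}(U_1)$, on which $\rho$ is a homeomorphism. If $z_1$ is the point of this component over $y_1$, then $s_\eps^{-1}(z_1)=(\rho\circ s_\eps)^{-1}(y_1)$. Computing the two degrees at $z_1$ and $y_1$ gives $\deg s_\eps=\pm1$.

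In particular, $s_\eps$ is onto $W$. For compact $C\subseteq U$, the set $W\cap\rho^{-1}(C)=s_\eps((\rho\circ s_\eps)^{-1}(C))$ is then compact. Thus $\rho:W\to U$ is proper. It is onto because $\rho\circ s_\eps$ is.

\emph{Step 3: the fibres are contractible.} Fix $y\in U$. The fibre $F=W\cap\rho^{-1}(y)$ is a compact polyhedron by (T1), so there is a retraction $\kappa:N\to F$ from an open neighbourhood $N\subseteq W$. By properness, we can choose a small open ball $U'\ni y$, and then a small $\eps$, such that
\[
s_\eps(U')\subseteq N\qquad\text{and}\qquad s_\eps^{-1}(F)\subseteq U'.
\]
Since $s_\eps$ is onto, $F=\kappa(s_\eps(U'))$ is connected. Since $s_\eps$ is closed, $F$ has a connected open neighbourhood $N'\subseteq N$ with $s_\eps^{-1}(N')\subseteq U'$. The restriction $h:s_\eps^{-1}(N')\to N'$ is proper and has degree $\pm1$. Also, $\kappa\circ h$ is null-homotopic, since it extends over the ball $U'$.

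By Poincar\'e duality with compact supports, a proper map of degree $\pm1$ is surjective on integral homology. So is the retraction $\kappa:N'\to F$. Hence $F$ is acyclic.

Pull back the universal covering of $F$ along $\kappa$ to a covering $N''\to N'$. It is connected, because $\kappa$ is onto on fundamental groups. As $\kappa\circ h$ is null-homotopic, $h$ lifts to a proper map $\tilde h$ into $N''$. The degree of $h$ at a point is the sum of the degrees of $\tilde h$ at the points above it. These summands all equal $\deg\tilde h$, and only finitely many are non-zero because $h$ is proper. The sum is $\pm1$, so there is exactly one summand. Thus $F$ is simply connected. By the Hurewicz and Whitehead theorems it is contractible.
\end{proof}

Outside a set of codimension greater than $d$, sheets are detected by discs of dimension at most $d$.

\begin{lem}[Slices]\label{l_slice}
There is a tame set $\Delta$, closed in $M$ and with $\dim\Delta<n-d$, with the following property. Every $y\in M\setminus\Delta$ has a contractible open neighbourhood $U_y\subseteq M\setminus\Delta$ containing an open disc $D_y$ of dimension at most $d$, such that
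\begin{itemize}
\item[$(*)$] a component $W$ of $\rho^{-1}(U_y)$ is a sheet whenever every closed concentric subdisc of $D_y$ has $\eps$-lifts with values in $W$, for all $\eps>0$.
\end{itemize}
\end{lem}
\begin{proof}
Call $y$ \emph{controlled} if it has arbitrarily small contractible open neighbourhoods containing a disc as in $(*)$. We show that, in any non-empty tame $S\subseteq M$ of dimension $i\ge n-d$, all points outside a tame set of smaller dimension are controlled. Descending induction from $S=M$ then places the other points in a tame set of dimension less than $n-d$. Its closure in $M$ is the required $\Delta$.

By (T4), we may assume that $S$ is a cell which a coordinate projection $\pi$ maps diffeomorphically onto an open subset of $\R^i$. Apply (T2) to
\[
M\times[0,1]\to\R^i,\qquad(y,\eps)\mapsto\pi(y),
\]
respecting $M\times\{0\}$ and the open simplices of $B$. Discard those $y\in S$ for which $\pi(y)$ is not interior to a piece of the partition. They form a tame set of dimension less than $i$.

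Fix a remaining point $y$, a small open ball $O$ about $\pi(y)$, and put $M_y=M\cap\pi^{-1}(\pi(y))$. The trivialization over $O$ has the form $(\pi,h)$, where
\[
h:(M\cap\pi^{-1}(O))\times[0,1]\to M_y\times[0,1]
\]
is a retraction which preserves the level $\eps=0$ and each open simplex of $B$. Since $\pi|_M$ is a submersion at $y$, the intersection $D$ of $M_y$ with a small Euclidean ball about $y$ is a tame open disc of dimension $n-i\le d$. Let $U\subseteq M$ correspond to $O\times D$ at level $0$. It is tame, open and contractible, it contains $D$, and it can be made arbitrarily small.

Let $W$ satisfy the hypothesis of $(*)$, and let $C\subseteq U$ be compact and connected, with $y\in C$. Choose a closed concentric subdisc $D'\subseteq D$ whose interior contains the projection of $h(C\times\{0\})$. For each small $\eps>0$, compactness gives $\delta>0$ with $h(C\times\{\eps\})\subseteq D'\times[\delta,1]$. Let $u:D'\to W$ be a $\delta$-lift, and let $h_1$ be the first component of $h$. Then
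\[
v(c)=\Theta\big((c,\eps),\,h(c,\eps),\,u(h_1(c,\eps))\big)
\]
is an $\eps$-lift of $C$. Since $\Theta(b,b,z)=z$, we have $v(y)=u(y)\in W$. For small $\eps$ we also have $\rho(v(C))\subseteq U$, so $v(C)\subseteq W$ by connectedness. Every compact subset of $U$ lies in such a set $C$, and Lemma~\ref{l_sheet} shows that $W$ is a sheet.
\end{proof}

For sufficiency we use the following case of Haver's theorem \cite{Hav}. If $c:\Omega\to N$ is a proper surjection between manifolds and has contractible fibres, then for every open cover of $N$ there is a continuous $j:N\to\Omega$ such that each $x\in N$ lies in a common member of the cover with $c(j(x))$.

\begin{proof}[Proof of Theorem~\ref{t_square} (Square Version)]
\emph{Sufficiency.} Let $g\in C(\X,\Y)$, let $K\subseteq\X$ be compact, and let $\eps>0$. By (ii), $g$ lifts to $\widetilde\Y$. By Lemma~\ref{l_gp}, $g|_K$ is homotopic to a map $g':K\to M\setminus\Delta$ within $\eps$ of it. So $g'$ has a lift $\tilde g'$ to $N=p^{-1}(M\setminus\Delta)$. Apply Haver's theorem to $\tilde\rho|_\Omega$ and the cover of $N$ by preimages of $\eps$-balls. Then $j\circ\tilde g'$ is a $3\eps$-lift of $g$ on $K$.

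\emph{Necessity of (i) and (ii).} The space $\Y$ contains an arc, so $C(\X,\Y)$ separates points. As in \cite[Theorem 3.4]{KB}, density then forces $\phi$ to be injective. If $\gamma$ is a loop in $\X$, then $g\circ\gamma$ is a uniform limit of loops which factor through $\R^n$. Sufficiently close loops in $\Y$ are homotopic, so $g\circ\gamma$ is null-homotopic.

\emph{Necessity of (iii), Step 1: choosing a branch.} Let $\Delta$ be given by Lemma~\ref{l_slice}. Fix a regular ball $U_0\subseteq M\setminus\Delta$ and $y_0\in U_0$. Form a space by attaching one end of an arc to a boundary point of a closed disc of dimension at most $d$; for a $0$-disc this is just an arc. A \emph{probe} is a continuous map from such a space to $M$ which sends the free end to $y_0$.

We claim that some component $W_0$ of $\rho^{-1}(U_0)$ has the following property: every probe has $\eps$-lifts, for all $\eps$, which send the free end into $W_0$. Otherwise choose, for each of the finitely many components, a probe and an accuracy for which this fails. Join the domains of these probes at their free ends. The result is a compact contractible polyhedron, which embeds in $\X$ because $d\ge2$. It is an absolute retract, so the combined map extends to $\X$, and hence has arbitrarily accurate lifts. Such a lift sends the common end into some component of $\rho^{-1}(U_0)$. This contradicts the choice of the probe for that component. Let $z_0$ be the point of $W_0$ over $y_0$.

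\emph{Step 2: continuing the branch.} Take the union of all sheets over connected open subsets of $M\setminus\Delta$, and let $\Omega$ be its component containing $z_0$. Let $y\in M\setminus\Delta$, and let $W$ be a component of $\rho^{-1}(U_y)$ which meets $\Omega$. We show that $W$ is a sheet, and so is contained in $\Omega$.

Take a path $\alpha$ in $\Omega$ from $z_0$ to a point of $W$. Subdivide it at times $0=t_0<\dots<t_r=1$ so that $\alpha([t_{i-1},t_i])$ lies in a sheet $W_i$ over a set $U_i$, for $1\le i\le r$. Put $W_{r+1}=W$ and $U_{r+1}=U_y$. For $0\le i\le r$, choose a connected open neighbourhood $N_i\subseteq U_i\cap U_{i+1}$ of $\rho(\alpha(t_i))$. The set $W_i\cap\rho^{-1}(N_i)$ is connected and contains $\alpha(t_i)\in W_{i+1}$. Hence
\begin{equation}\label{e_chain}
W_i\cap\rho^{-1}(N_i)\subseteq W_{i+1}.
\end{equation}
Given a closed concentric subdisc $D'\subseteq D_y$, consider the probe which follows $\rho\circ\alpha$, continues inside $U_y$ to the attaching point of $D'$, and is the inclusion on $D'$. Let $u$ be an $\eps$-lift starting in $W_0$. For small $\eps$, the map $\rho\circ u$ takes values in $N_i$ at $t_i$, in $U_i$ on $[t_{i-1},t_i]$, and in $U_y$ on the rest of the probe. By \eqref{e_chain} and connectedness, $u$ passes through $W_1,\dots,W_r$ and then stays in $W$. So $u(D')\subseteq W$, and $(*)$ shows that $W$ is a sheet.

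\emph{Step 3: identifying the covering.} By Step 2, $\Omega\cap\rho^{-1}(U_y)$ is a disjoint union of sheets for each $y\in M\setminus\Delta$. Collapse every component of every fibre of $\rho|_\Omega$ to a point. A sheet maps onto $U_y$ by a quotient map, so the resulting connected space $\mathcal S$ is a covering space of $M\setminus\Delta$.

The set $\Delta$ has codimension at least $3$. Applying Lemma~\ref{l_gp} to paths, loops and discs shows that $M\setminus\Delta$ is connected and that $\pi_1(M\setminus\Delta)\to\pi_1(\Y)$ is an isomorphism. Thus $p^{-1}(M\setminus\Delta)$ is the universal covering of $M\setminus\Delta$. The map $\tilde\rho$ is constant on the collapsed sets, so it induces a map of coverings $\mathcal S\to p^{-1}(M\setminus\Delta)$. This is a connected covering of a simply connected space, and hence a homeomorphism. It follows that $\tilde\rho:\Omega\to p^{-1}(M\setminus\Delta)$ is, locally over its target, the projection of a single sheet. It is therefore a proper surjection with contractible fibres.
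\end{proof}

\subsection{Proof of the Applications}
The next proof uses bit extraction \cite{BMM} and a variant of the median trick of \cite{LSYZ}.

\begin{proof}[Proof of Corollary~\ref{c_rates} (Quantitative Version)]
Choose a compact semialgebraic neighbourhood $D$ of $C$ in $\R^k$ on which the nearest-point projection $r:D\to\Y$ is well defined and continuous. It is semialgebraic, and $\|r(w)-y\|\le2\|w-y\|$ for $y\in C$. It suffices to achieve $\|\rho\circ S_\eps-r\|<\eps$ on $D$ when $\eps=2^{-j}$ is small.

Theorem~\ref{t_general}, applied to the structure of semialgebraic sets, gives a semialgebraic asymptotic section $s$. By (T3), extend $v(w,\eps)=s(r(w),\eps)$ to a continuous semialgebraic map on $\R^k\times(0,1]$.

\emph{Choice of a grid.} Call $\delta\in(0,1)$ admissible for $\eps$ if there is $\eta\ge\delta$ such that, for all $w\in D$ and all $w'$ with $\|w'-w\|_\infty\le\delta$,
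\begin{gather*}
\|v(w',\eps)\|_\infty\le1/\delta,\qquad\|v(w',\eps)-v(w,\eps)\|_\infty\le\eta,\\
\|z-v(w,\eps)\|_\infty\le2\eta\ \Longrightarrow\ \|\rho(z)-r(w)\|<\eps.
\end{gather*}
Since $D$ is compact and $E$ is open, the admissible $\delta$ form a non-empty initial interval. Its supremum is a positive semialgebraic function of $\eps$, so it exceeds $\eps^a$ near $0$ for some positive integer $a$. Thus $\delta=2^{-L}$ is admissible, where $L=aj$.

\emph{Evaluation on the grid.} Suppose that $w'\in\delta\mathbb Z^k$ lies in a fixed bounded set and is given by $O(L)$ bits. The relation $v_i(w',\eps)\ge t$ is a fixed Boolean combination of strict polynomial inequalities in $(w',\eps,t)$. For $t\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$, Boolean circuits with $O(L^2)$ gates compute all the monomials exactly. Each gate needs $O(1)$ ReLUs. Each polynomial is then a real affine function $x$ of $O(L)$ bits. It takes finitely many values, so for large $\Lambda$ the indicator of $x>0$ equals $\max\{\Lambda x,0\}-\max\{\Lambda x-1,0\}$. Bisection in $t$ takes $O(L)$ steps. Hence a network of size $O(L^3)$ computes $v(w',\eps)$ to within $\delta$ in every coordinate.

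\emph{Passing to real inputs.} For $\ell=0,\dots,2k$, put
\[
x^\ell_i=\frac{w_i}{\delta}+\frac{\ell}{2k+1},\qquad w^\ell_i=\delta\lfloor x^\ell_i\rfloor.
\]
Then $\|w^\ell-w\|_\infty\le\delta$. Successive comparisons with powers of two, implemented by steep ramps, give the bits of $w^\ell$ with a network of size $O(L)$. The result is exact provided each $x_i^\ell$ is at distance at least $1/(8k+4)$ from $\mathbb Z$. Each coordinate $i$ violates this for at most one $\ell$.

Run the grid network for all $2k+1$ values of $\ell$. At least $k+1$ of the outputs are within $\eta+\delta\le2\eta$ of $v(w,\eps)$ in every coordinate. The same is then true of their coordinatewise median, which a ReLU network of constant size computes. Take this median as $S_\eps(w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_weights}]
Apply Lemma~\ref{l_transport} with $B=\R^l\times\Y\times(0,1]$ and $E=\{(\theta,y,\eps,z):\|\rho_\theta(z)-y\|<\eps\}$. Apply (T2) to the projection $B\to\R^l$, respecting the open simplices of $B$. If $\theta$ and $\theta'$ lie in the same piece, there is a homeomorphism $h:B_\theta\to B_{\theta'}$ of the fibres with $\supp h(b)=\supp b$. An asymptotic section $s$ for $\rho_{\theta'}$ then gives the asymptotic section $b\mapsto\Theta(b,h(b),s(h(b)))$ for $\rho_\theta$. By Theorem~\ref{t_general}, the set in question is a union of pieces, so it is tame. By (T4), its boundary has dimension less than $l$.
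\end{proof}

\end{document}
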